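# THE EFFECTIVE SAMPLE SIZE OF MULTI-SOURCE NON-PARANORMAL DATA FOR SPARSE NETWORK CHANGES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Datasets from several sources are often modelled as non-paranormal samples with one latent network and unknown source-specific transformations. Rank-based estimators attain Gaussian rates in this model, which suggests that heterogeneity costs nothing. We determine its cost for all inferential tasks at once. Suppose that $m$ observations of $d$ variables come from sources of size $b$, and that the network differs from a baseline in $s$ entries. In the sparse high-dimensional regime, the number of homogeneous Gaussian observations that such data can reproduce in total variation is of order

$$\frac{m}{1+s\log d\,(\log\log b/b)^2}.$$

An explicit algorithm attains this order for every known baseline, and no procedure exceeds it for the identity baseline. All $m$ observations are recovered if and only if $b\gg\sqrt{s\log d}\,\log\log(s\log d)$. For bounded $b$, no integration method improves in order on simulation from a fitted model. We also obtain the corresponding law for unequal source sizes.

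*Key words and phrases:* Data integration, differential network analysis, Le Cam deficiency, non-paranormal models, ranks.

## 1. Introduction

Differential network analysis asks which conditional dependencies change between two conditions. For Gaussian graphical models the object of interest is a difference of precision matrices, which can be estimated directly when it is sparse (Zhao et al., 2014; Yuan et al., 2017). The data, however, often come from several laboratories or platforms, each of which distorts every variable in its own way. Nikahd and Motahari (2025) describe this by a non-paranormal model with source-specific transformations. They show that a pooled Kendall estimator preserves the order of the known sample-complexity bound for the D-trace method, and they interpret this as an absence of efficiency loss.

That result concerns one estimator and one task. A more basic question is whether heterogeneous data can replace a homogeneous Gaussian sample in *every* analysis. Normalization methods aim at such a replacement (Bolstad et al., 2003; Johnson et al., 2007), and Le Cam's (1986) comparison of experiments makes it precise.

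Two lines of work bear on the question. The first establishes Gaussian rates for rank-based estimators in high dimensions (Liu et al., 2012; Xue and Zou, 2012; Xu and Gu, 2016). The second shows that ranks have the same limiting information as Gaussian data with unknown variances (Klaassen and Wellner, 1997; Hoff et al., 2014; Segers et al., 2014). The second line treats one source, fixed dimension and local alternatives. Losses of order $\log\log b$ observations are classical for univariate rank tests (Bickel and van Zwet, 1978).

Sample amplification is also related. Axelrod et al. (2022) show that $m$ observations with a sparse Gaussian mean can imitate $m+\Theta(m/\sqrt{s\log d})$ observations. Together, these results suggest that each source removes about $\log\log b$ observations and that a small enough total loss can be repaired. We show that this picture predicts the correct threshold for no loss, but fails by an unbounded factor beyond it.

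### 1.1 Our contribution

Put $p=s\log d$. Give each observation from a source of size $b$ the price $\log\log(b+15)/b$, and let $L_n$ be the total price of the $n$ cheapest observations. Under the conditions of Theorem 3, the data can reproduce $n\le m$ Gaussian observations if and only if

$$L_n^2\,p=o(nm).$$

For sufficiency, we impute the latent values from the ranks, as in Hoff (2007), and then rotate the sample at random. The analysis rests on two dimension-free estimates. One controls the effect of imputing under a wrong network. The other shows that the rotation suppresses everything except a small covariance bias.

For necessity, we show that the maximal correlation between two rank vectors is smaller than the latent correlation, by an amount given by the prices. In high dimensions, even a procedure that sees all variables together cannot restore the difference.

For practice, the positive result transfers every guarantee under bounded loss for a scale-invariant Gaussian method, including false discovery rate control.

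### 1.2 Notations

We write $|\cdot|$ for the Euclidean norm. For a matrix $A$, the symbols $\|A\|$, $\|A\|_F$, $\|A\|_1$ and $\|A\|_\infty$ denote the operator, Frobenius, entrywise $\ell_1$ and maximum norms. Its $j$th column is $A_j$ and its diagonal is the vector $\operatorname{diag}A$. The diagonal matrix with diagonal $t$ is $\operatorname{Diag}(t)$, the entrywise product is $\circ$, and $\langle A,B\rangle=\operatorname{tr}(AB^\top)$.

Set $\ell(b)=\log\log(b+15)$. Positive constants $c,C$ depend only on the fixed numbers $\kappa$ and $\gamma$ introduced below. Limits are taken as $m\to\infty$, and all other quantities may vary with $m$.

## 2. Material and Methods

### 2.1 Heterogeneous non-paranormal datasets

There are $N$ sources of sizes $m_r\ge2$, with $m=\sum_rm_r\le d$. The latent matrix $Z\in\mathbb R^{m\times d}$ has independent $N(0,\Sigma)$ rows. Here $\Sigma$ is a correlation matrix and $\Omega=\Sigma^{-1}$. If row $i$ belongs to source $r$, we observe

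$$X_{ij}=f_{r,j}^{-1}(Z_{ij}),$$

where the $f_{r,j}$ are unknown increasing bijections of $\mathbb R$. Let $R$ record the ranks of each variable within each source. We write $P_{\Omega_0}^R$ for the conditional law, given these ranks, of a centered Gaussian sample with precision matrix $\Omega_0$.

### 2.2 Problem setting

Fix $\kappa>1$, an integer $s\ge1$ and a known baseline $\Omega_*$, which may be dense. Let $\Theta$ consist of the correlation matrices with eigenvalues in $[1/\kappa,\kappa]$ for which $\Omega-\Omega_*$ has at most $s$ nonzero entries.

Let $U_n$ be a sample of $n$ independent $N(0,\Sigma)$ rows whose columns have been scaled to unit length. It represents homogeneous Gaussian data with unknown variances, and $U_n^\top U_n$ is the uncentered sample correlation matrix. Define

$$\delta_n=\inf_K\ \sup_{\Sigma\in\Theta,\ f}\ \mathrm{TV}\big(K(X),U_n\big),\qquad 1\le n\le m,$$

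where $K$ ranges over all randomized maps and TV is the total variation distance between laws. Since $U_m$ determines a copy of $R$, the condition $\delta_m\to0$ is asymptotic equivalence of the rank and Gaussian experiments (see Lemma S4).

List the prices $\ell(m_r)/m_r$ of the $m$ observations as $\pi_1\le\dots\le\pi_m$, and put

$$p=s\log d,\qquad L_n=\sum_{i\le n}\pi_i,\qquad x_n=L_n\sqrt{\frac{p}{nm}}.$$

In particular, $L_m=\sum_r\ell(m_r)\ge\ell(m)$.

### 2.3 Proposed algorithm

For a set $I$ of rows and a precision matrix $\Omega_0$, the operation $\mathrm{Fill}(I,\Omega_0)$ has three steps. It cuts the sources into the deterministic pieces specified in Section S3. It draws $Y\sim P_{\Omega_0}^R$, using the ranks within these pieces. It returns $OY$, where $O$ is an independent Haar orthogonal matrix. The pilot estimator is defined in Section 2.4.

> **Algorithm 1** (Conversion to a homogeneous sample)
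>
> **Require:** the datasets and a target size $n\le m$.
>
> 1. List the rows source by source, starting with the largest source.
> 2. If $n\le m/2$, compute a pilot $\widehat\Omega$ from the last $m-n$ rows, set $Y=\mathrm{Fill}(\{1,\dots,n\},\widehat\Omega)$, and go to the output.
> 3. Otherwise, cut the first $n$ rows into consecutive thirds $I_1,I_2,I_3$. Compute a pilot $\Omega_1$ from $I_1$.
> 4. Set $Y^{(2)}=\mathrm{Fill}(I_2,\Omega_1)$ and $Y^{(3)}=\mathrm{Fill}(I_3,\Omega_1)$. Compute a pilot $\Omega_2$ from $Y^{(2)}$, treated as one source.
> 5. Put $S=Y^{(3)\top}Y^{(3)}$ and $w=\operatorname{diag}(\Omega_1S)$. Let $g\in(0,\infty)^d$ minimize
> $$F(g)=\tfrac12g^\top(\Omega_2\circ S)g-\textstyle\sum_jw_j\log g_j.$$
> If some $w_j\le0$, take $g=\mathbf 1$. Put $G=\operatorname{Diag}(g)$.
> 6. Set $Y^{(1)}=\mathrm{Fill}(I_1,G\Omega_2G)$, and stack the three parts into $Y$.
>
> **Ensure:** $Y$ with its columns scaled to unit length.

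The reuse of a simulated part as a pilot follows the sample-splitting argument of Nussbaum (1996). Step 5 is needed because different pilots put their outputs on slightly different scales.

**Theorem 1.** *For every baseline, every collection of source sizes and every $n\le m$, Algorithm 1 gives*

$$\delta_n\le C\left(x_n+\sqrt{\frac{p\,\ell(m)}{m}}\,\log m\right).$$

The proof is in Sections S3 and S4. In outline, a pilot with Frobenius error $\varepsilon$ perturbs the latent law by $O(L_n\varepsilon^2)$ in relative entropy, which can be large. After rotation, the main remaining effect is a bias of order $L_n\varepsilon$ in the Gram matrix, whose fluctuations have order $\sqrt n$. Their ratio is $x_n$.

### 2.4 Precision matrix estimation

Form as many disjoint within-source pairs $(i,i')$ as possible among the available rows. Let $\widehat\tau_{jl}$ be the average of $\operatorname{sign}\{(X_{ij}-X_{i'j})(X_{il}-X_{i'l})\}$ over these pairs, and let $\widehat\Sigma_{jl}=\sin(\pi\widehat\tau_{jl}/2)$. The pilot is a constrained rank-based graphical lasso:

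$$\widehat\Omega=\operatorname*{arg\,min}_{\kappa^{-1}I\preceq A\preceq\kappa I}\ \langle\widehat\Sigma,A\rangle-\log\det A+\mu\|A-\Omega_*\|_1,\qquad \mu=20\sqrt{\frac{\log d}{m}}.$$

Thus the algorithm uses only convex optimization, log-concave sampling and random rotations. It does not need to know $s$.

**Lemma 1.** *Suppose that at least $m/25$ pairs are used and $p\le cm$. With probability at least $1-1/m$, there is a diagonal matrix $G_0$ with $\|G_0-I\|\le1/2$ such that $\bar\Omega=G_0\widehat\Omega G_0$ satisfies*

$$\operatorname{diag}(\bar\Omega\Sigma)=\mathbf 1,\qquad\|\bar\Omega-\Omega\|_F\le C\sqrt{p/m}.$$

The proof is in Section S2. The matrix $G_0$ is used only in the analysis.

### 2.5 Sample complexity analysis

**Theorem 2.** *Let $\Omega_*=I$ and fix $\gamma>0$. Suppose that $s\ge\log d$, $\log d=o(m)$ and $d\ge(ms^2)^{1+\gamma}$. Suppose also that $p=o(m)$ or $n=m$.*

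1. *If $\liminf x_n>0$, then $\liminf\delta_n>0$.*
2. *If $x_n\to\infty$, then $\delta_n\to1$.*

The proof is in Sections S5 and S6. Applying Theorems 1 and 2 along subsequences gives the main result.

**Theorem 3.** *Suppose that, for some fixed $\gamma>0$,*

$$s\ge\log d,\qquad p\log^3m=O(m),\qquad d\ge(ms^2)^{1+\gamma}.\tag{2.1}$$

*For $\Omega_*=I$, arbitrary source sizes and any $n\le m$,*

$$\delta_n\to0\quad\Longleftrightarrow\quad L_n^2\,p=o(nm).$$

*The condition on the right is sufficient for every baseline.*

**Remark 1.** Some restriction on the baseline is unavoidable. Take $s=m^2$, $d=m^6$ and $n=m$ in Theorem 2. Then $\delta_m\to1$ for every collection of source sizes, and so the same holds over the class of all well-conditioned correlation matrices.

## 3. Results

### 3.1 Sources of equal size

Let $n^*$ be the largest $n\le m$ with $\delta_n\le0.1$. Any fixed level in $(0,1)$ gives the same order.

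**Corollary 1.** *Assume (2.1), $\Omega_*=I$ and $m_r=b$ for all $r$. Then*

$$n^*\asymp\frac{m}{1+p\,\{\ell(b)/b\}^2}.$$

*Moreover, $\delta_m\to0$ if and only if $b/\{\sqrt p\,\ell(p)\}\to\infty$.*

*Proof.* Here $x_n=\{\ell(b)/b\}\sqrt{np/m}$. Theorem 1 shows that a small constant multiple of the displayed quantity is attainable. If $n^*$ exceeded it by an unbounded factor, then $x_{n^*}\to\infty$ along a subsequence, contrary to Theorem 2. The last claim restates $x_m\to0$. ∎

| Source size | Gaussian observations recovered |
|---|---|
| $b$ bounded | order $m/p$ |
| $1\ll b\lesssim\sqrt p\log\log p$ | order $(m/p)(b/\log\log b)^2$ |
| $b\gg\sqrt p\log\log p$ | all $m$ |

Sampling afresh from the pilot already yields order $m/p$ valid observations. Hence no normalization of bounded-size sources improves on the parametric bootstrap by more than a constant factor. At the other extreme, sources far smaller than $d$ can be combined with no asymptotic loss, however many there are.

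### 3.2 Applications to differential networks

**Corollary 2.** *Apply Algorithm 1 separately to two independent classes with correlation matrices in $\Theta$. Take any procedure based on the two sample correlation matrices and any loss with values in $[0,1]$. Its risk on the output differs from its risk on homogeneous Gaussian samples of the target sizes by at most the sum of the two bounds in Theorem 1.*

This is immediate from the definition of total variation. It covers support recovery, coverage, size, power and the false discovery rate. The last is raised as a direction for future work by Nikahd and Motahari (2025).

The lower bound also applies to their larger model with two unknown, possibly dense networks, since one network may be taken to be the identity. The task that exhibits the loss depends only on the differential network. It is to spread the variables evenly over a sphere in $\mathbb R^n$ so that the endpoints of changed edges are close. These edges lie below the detection threshold, so the known support-recovery rates are not contradicted.

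## 4. Conclusions

Under (2.1), the single quantity $x_n$ decides whether heterogeneous data can replace $n$ Gaussian observations. Heterogeneity is free above a source size of order $\sqrt p\log\log p$. Below it, the loss grows to a factor of order $p$. The matching lower bound does not cover $s<\log d$ or dimensions smaller than those in (2.1), and we have not determined leading constants.

## Supplementary Materials

### S1. Preliminaries

For a data matrix with $n$ rows, $S$ denotes its $d\times d$ Gram matrix. The *cost* of a set of rows is the sum of $\ell(b)$ over the sizes $b$ of its nonempty intersections with the sources. It is at most $2n$. We use four facts.

**(a) Order statistics.** Let $v(b)$ be the sum of the variances of $b$ standard normal order statistics. Then $v(b)\asymp\ell(b)$ (Bobkov and Ledoux, 2019, Theorem 4.3 and Corollary 6.14).

Let $z$ be a standard normal vector on rows of cost $L$, and let $a$ be its conditional mean given its within-source ranks. Order statistics are independent of ranks, so $|z-a|$ is the distance from the sorted version of $z$ to its mean. It is therefore a 1-Lipschitz function of $z$, and $E|z-a|^2\asymp L$.

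**(b) Schur products.** If $\alpha I\preceq A\preceq\beta I$ and $B\succeq0$, then

$$\alpha\operatorname{Diag}(\operatorname{diag}B)\preceq A\circ B\preceq\beta\operatorname{Diag}(\operatorname{diag}B).$$

**(c) Scaling.** Ranks are unchanged by positive column scaling. Hence, if $Y\sim P_{\Omega_0}^R$ and $G$ is positive diagonal, then $YG^{-1}\sim P^R_{G\Omega_0G}$.

For $T=\operatorname{Diag}(t)$, the density of $P^R_{e^{uT}\Omega_0e^{uT}}$ is $q_u(y)=e^{un\operatorname{tr}T}q_0(ye^{uT})$. Differentiating $\int q_u=1$ gives

$$E_{\Omega_0}[\operatorname{diag}(\Omega_0S)\mid R]=n\mathbf 1.\tag{S.1}$$

A second differentiation shows that the Fisher information for $u$ is $n|t|^2+t^\top(\Omega_0\circ E_{\Omega_0}[S\mid R])t$. It does not depend on $u$. Integrating over $u\in[0,1]$ and using (b),

$$\mathrm{TV}\big(P^R_{e^T\Omega_0e^T},P^R_{\Omega_0}\big)\le|t|\Big(n+\|\Omega_0\|\max_jE_{\Omega_0}[S_{jj}\mid R]\Big)^{1/2}.\tag{S.2}$$

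**(d) Gaussian chaos.** Let $W,W'$ be jointly Gaussian standard vectors with cross-covariance $B$. Identify the Hermite components $h_i$ of $h\in L^2$ isometrically with symmetric tensors. Then $E\,h(W)h(W')=\sum_{i\ge0}\langle h_i,B^{\otimes i}h_i\rangle$ (Janson, 1997, Chapter 4).

### S2. Proof of Lemma 1

We have $E\widehat\tau_{jl}=(2/\pi)\arcsin\Sigma_{jl}$. By Hoeffding's inequality, $\|\widehat\Sigma-\Sigma\|_\infty\le\mu$ with probability at least $1-1/d\ge1-1/m$. Work on this event.

Let $D=\widehat\Omega-\Omega$, and let $\mathcal A$ be the support of $\Omega-\Omega_*$. Strong convexity of $-\log\det$ and optimality of $\widehat\Omega$ give

$$\frac{\|D\|_F^2}{2\kappa^2}\le\mu\|D\|_1+\mu(\|D_{\mathcal A}\|_1-\|D_{\mathcal A^c}\|_1)\le2\mu\sqrt s\,\|D\|_F.$$

Thus $\|D\|_F\le C\sqrt{p/m}$.

By (b), the function $\frac12g^\top(\widehat\Omega\circ\Sigma)g-\sum_j\log g_j$ is $\kappa^{-1}$-strongly convex. Its gradient at $\mathbf 1$ is $\operatorname{diag}(D\Sigma)$, so its minimizer $g_0$ satisfies $|g_0-\mathbf 1|\le\kappa^2\|D\|_F$. With $G_0=\operatorname{Diag}(g_0)$, the first-order condition is $\operatorname{diag}(G_0\widehat\Omega G_0\Sigma)=\mathbf 1$. Both norm bounds follow. ∎

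### S3. Analysis of the operation Fill

The first lemma is an approximate tensorization inequality of the kind proved by Ascolani et al. (2024). The short proof combines a Gaussian localization step (Chen and Eldan, 2022) with the heat-flow contraction of Chen et al. (2022).

**Lemma S1.** *Let $Q$ have density proportional to $e^{-z^\top Az/2}\prod_j\mathbf 1_{K_j}(z_j)$. Here the $z_j$ are blocks of coordinates, the $K_j$ are convex with nonempty interior, and $0\prec\alpha I\preceq A\preceq\beta I$. If $\mathrm{KL}(P\|Q)<\infty$, then*

$$\mathrm{KL}(P\|Q)\le\Big(1+\frac\beta\alpha\Big)\sum_jE_P\,\mathrm{KL}\big(P_{z_j\mid z_{-j}}\|Q_{z_j\mid z_{-j}}\big).$$

*Proof.* Let $y=(\beta I-A)^{1/2}z+W$, with $W$ standard Gaussian. Under $Q$, the blocks of $z$ are independent given $y$. Tensorization for product measures bounds $E_P\mathrm{KL}(P_{z\mid y}\|Q_{z\mid y})$ by the displayed sum with additional conditioning on $y$. By the chain rule, removing this conditioning can only increase each term.

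It remains to bound $\mathrm{KL}(P_y\|Q_y)$. The measure $Q*N(0,uI)$ has log-Sobolev constant at most $\alpha^{-1}+u$. By de Bruijn's identity, the relative entropy $H(u)$ between the two convolved laws satisfies $H'(u)\le-H(u)/(\alpha^{-1}+u)$. Since $y$ can be generated from $z+N(0,I/\beta)$,

$$\mathrm{KL}(P_y\|Q_y)\le H(1/\beta)\le\frac{\mathrm{KL}(P\|Q)}{1+\alpha/\beta}.$$

Add the two bounds and rearrange. ∎

For symmetric $D$ with $\Omega+D\succ0$, define the nonnegative convex function

$$\psi_R(D)=\mathrm{KL}(P_\Omega^R\|P_{\Omega+D}^R)=\tfrac12E[\langle D,S\rangle\mid R]+\log E[e^{-\langle D,S\rangle/2}\mid R].$$

Let $\mathcal T$ be the space of symmetric $D$ with $\operatorname{diag}(D\Sigma)=0$. This is the orthogonality condition in Theorem 3.1 of Hoff et al. (2014).

**Lemma S2.** *Suppose the rows have cost at most $L$. If $D\in\mathcal T$, $q\ge1$ and $q^2L\|D\|_F^2\le c$, then*

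$$\|\psi_R(D)\|_{L^q}\le Cq^2L\|D\|_F^2.$$

*Proof.* Let $a_j$ be the conditional mean of $Z_j$ given its own ranks. Put $\xi_j=Z_j-a_j$ and

$$y_j=\langle\xi_j,ZD_j\rangle-\tfrac12D_{jj}\big(|\xi_j|^2-E|\xi_j|^2\big).$$

Expanding the square shows that $\frac12\langle D,S\rangle-y_j$ is measurable with respect to $\mathcal F_j=\sigma(R,Z_{-j})$. The conditional relative entropy of column $j$ is therefore

$$E[y_j\mid\mathcal F_j]+\log E[e^{-y_j}\mid\mathcal F_j]\le E[e^{-y_j}-1+y_j\mid\mathcal F_j].$$

The rank constraints are convex and involve one column at a time. The eigenvalues of $\Omega+D$ lie in $[1/(2\kappa),2\kappa]$. Hence Lemma S1 gives

$$\psi_R(D)\le C\sum_jE[e^{-y_j}-1+y_j\mid R].$$

Because $(D\Sigma)_{jj}=0$, the vector $ZD_j$ is independent of $Z_j$. Its entries are independent centered Gaussians with variance at most $\kappa|D_j|^2$. Fact (a) and Gaussian concentration yield $\|y_j\|_{L^u}\le Cu\sqrt L\,|D_j|$ for all $u\ge1$. Consequently,

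$$\|e^{-y_j}-1+y_j\|_{L^q}\le\sum_{k\ge2}\frac{(Ckq\sqrt L\,|D_j|)^k}{k!}\le Cq^2L|D_j|^2.$$

Sum over $j$. ∎

**Lemma S3.** *Let $Y\in\mathbb R^{n\times d}$ consist of $J\le n$ independent blocks of rows, of sizes $n_a\in[n/(2J),3n/(2J)]$. Suppose that each block has $\chi^2$ divergence at most $\alpha^2$ from the standard Gaussian law, and that $\|ES_a-n_aI\|_F\le\beta$. Then $OY$ is within total variation $C(\alpha+J\beta/\sqrt n)$ of a standard Gaussian matrix $W$.*

*Proof.* Rotating each block independently beforehand preserves the hypotheses and the law of $OY$. Each block density is then even and can be written as $1+u_a+v_a$. Here

$$u_a=\frac{\langle ES_a-n_aI,\ S_a-n_aI\rangle}{2n_a}$$

is its Hermite component of degree two, and $v_a$ has only components of degree at least four. In Gaussian $L^2$, we have $\|u_a\|_2\le\beta\sqrt{J/n}$ and $\|v_a\|_2\le\alpha$.

Let $\Pi$ be the orthogonal projection that averages over rotations of the rows. The density of $OY$ is $\Pi\prod_a(1+u_a+v_a)$. Consider a term $h$ in the expansion with $i$ factors $u_a$ and $k-i$ factors $v_a$. It depends on a set $K$ of at most $3kn/(2J)$ rows, and its components have degree at least $q=4k-2i$. By (d),

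$$\|\Pi h\|_2^2=E\,h(W)h(OW)\le E\|O_{KK}\|^q\,\|h\|_2^2.$$

A $1/4$-net argument gives $P(\|O_{KK}\|>t)\le2\cdot81^{|K|}e^{-nt^2/8}$. Hence

$$E\|O_{KK}\|^q\le\{C(|K|+q)/n\}^{q/2}\le(Ck/J)^{q/2}.$$

Summing over all terms and using $\binom Jk\le(eJ/k)^k$,

$$\Big\|\Pi\prod_a(1+u_a+v_a)-1\Big\|_2\le\sum_{k\ge1}\binom Jk\Big(C\beta\sqrt{\frac kn}+\frac{Ck\alpha}J\Big)^k\le\sum_{k\ge1}\Big(\frac{CJ\beta}{\sqrt n}+C\alpha\Big)^k.$$

This proves the claim if the last ratio is at most $1/2$. Otherwise the claim is trivial. ∎

**The pieces used by Fill.** Suppose $I$ has $n$ rows and cost $L$. Put $\lambda=16\ell(m)$ and $J=\lceil L/\lambda\rceil$. If $J=1$, make no cuts.

Otherwise $J\le2L/\lambda\le n/4$. Cut each source into pieces of size $\lfloor n/(2J)\rfloor$ and a remainder. There are at most $4J$ full pieces, so the total cost becomes at most $9L$. Deal the pieces cyclically into $J$ blocks, in decreasing order of size. Block sizes then differ by at most $n/(2J)$, and block costs by at most $\lambda$. Thus the sizes are as in Lemma S3, and each block costs at most $10\lambda$.

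**Proposition S1.** *Let $\Omega_0=\Omega+D\succ0$, with $D\in\mathcal T$ and $\varepsilon=\|D\|_F$. Then $\mathrm{Fill}(I,\Omega_0)$ is within total variation*

$$C\varepsilon\big(L/\sqrt n+\sqrt{\ell(m)}\log m\big)+1/m$$

*of $n$ independent $N(0,\Sigma)$ rows.*

*Proof.* We may assume $\lambda\varepsilon^2\log^2m\le c$. If $J=1$, use Lemma S2 and Pinsker's inequality.

Otherwise fix a block, with $n_a$ rows, ranks $R$ and true law $P$. By Lemma S2 with $q=2\log m$ and Markov's inequality, the event $\mathcal G=\{\psi_R(2D)\le1\}$ has probability at least $1-m^{-2}$. Modify the imputation by using $P_\Omega^R$ outside $\mathcal G$, and call the resulting law $Q$. Over all blocks, this changes total variation by at most $1/m$. Moreover,

$$\chi^2(Q\|P)=E\,\mathbf 1_{\mathcal G}\big(e^{\psi_R(2D)-2\psi_R(D)}-1\big)\le2E\psi_R(2D)\le C\lambda\varepsilon^2.$$

We next bound the bias $M=E_QS-n_a\Sigma$. The function $\Psi(B)=E[\mathbf 1_{\mathcal G}\psi_R(B)]$ is convex and nonnegative, and $M=-2\nabla\Psi(D)$. For $B\in\mathcal T$ with $\|B\|_F=\varepsilon$, Lemma S2 gives $\langle\nabla\Psi(D),B\rangle\le\Psi(D+B)\le C\lambda\varepsilon^2$. Therefore

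$$|\langle M,B\rangle|\le C\lambda\varepsilon\|B\|_F\qquad(B\in\mathcal T).\tag{S.3}$$

For the remaining directions, apply (S.1) to both $\Omega_0$ and $\Omega$. Since $E\operatorname{diag}(DS)=0$,

$$\operatorname{diag}(\Omega_0M)=-E[\mathbf 1_{\mathcal G}\operatorname{diag}(DS)]=E[\mathbf 1_{\mathcal G^c}\operatorname{diag}(DS)].$$

Independence of $Z_j$ and $ZD_j$ gives

$$E|\operatorname{diag}(DS)|^2\le\kappa n_a\|D\|_F^2.\tag{S.4}$$

By Cauchy–Schwarz, $|\operatorname{diag}(\Omega_0M)|\le C\varepsilon$.

Given any symmetric $B$, solve $(I+\Omega_0\circ\Sigma)t=\operatorname{diag}(B\Sigma)$ and put $T=\operatorname{Diag}(t)$. Then $|t|\le\kappa\|B\|_F$ and $B-T\Omega_0-\Omega_0T\in\mathcal T$. Also, $\langle M,T\Omega_0+\Omega_0T\rangle=2t^\top\operatorname{diag}(\Omega_0M)$. Together with (S.3), this shows that $\|M\|_F\le C\lambda\varepsilon$.

Finally, multiply the data on the right by $\Sigma^{-1/2}$. Apply Lemma S3 with $\alpha=C\sqrt\lambda\,\varepsilon$ and $\beta=C\lambda\varepsilon$, and use $J\lambda\le2L$. ∎

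### S4. Proof of Theorem 1

We may assume that $m$ is large and $p\le cm$. Each pilot then uses at least $m/25$ pairs. We work on the events of Lemma 1, whose complements contribute $O(1/m)$.

Every set passed to Fill has at least $n/4$ rows and cost at most $L_n+2\ell(n)$. For $\varepsilon\le C\sqrt{p/m}$, the error in Proposition S1 is therefore at most the bound in the theorem, which we denote by $e$.

If $n\le m/2$, the pilot is independent of the rows being filled. By (c), replacing $\widehat\Omega$ by $\bar\Omega$ only rescales the output columns. Proposition S1 completes this case.

Now let $n>m/2$. Write $\bar\Omega_i=G_i\Omega_iG_i$ for the rescalings in Lemma 1. Conditionally on the rows in $I_1$, Proposition S1 and (c) allow us to replace

$$(Y^{(2)},Y^{(3)})\quad\text{by}\quad(Z^{(2)}G_1,Z^{(3)}G_1)$$

at a cost of $2e$. Here $Z^{(2)},Z^{(3)}$ are exact Gaussian samples, independent of each other and of $I_1$. We analyze this modified process. Pilots use only ranks, so $\Omega_2$ is now a function of $Z^{(2)}$ alone.

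Suppose first that Step 6 used $G^*=G_2G_1^{-1}=\operatorname{Diag}(g^*)$. The stacked output, multiplied by $G_1^{-1}$, would be

$$\big(\mathrm{Fill}(I_1,\bar\Omega_2),\,Z^{(2)},\,Z^{(3)}\big).$$

Conditioning on the last two parts shows that this is within $e$ of an exact sample. It remains to bound the effect of using $G$ in place of $G^*$.

Put $S'=Z^{(3)\top}Z^{(3)}$. Then $w=\operatorname{diag}(\bar\Omega_1S')$. Given the pilots, each $w_j$ and each $S'_{jj}$ is a sum of independent subexponential variables with mean one. Outside an event of probability $Cde^{-cn}\le C/m$, we have $w_j>0$ and $S_{jj}\ge cn$ for all $j$. By (b), $F$ is then $cn$-strongly convex. Direct calculation gives

$$g_j^*\,\partial_jF(g^*)=\big((\bar\Omega_2-\bar\Omega_1)S'\big)_{jj}.$$

The matrix $\bar\Omega_2-\bar\Omega_1$ lies in $\mathcal T$ and is independent of $S'$. By (S.4), restricted to the good events,

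$$E|g-g^*|^2\le Cp/(mn).$$

Let $R$ be the ranks used to fill $I_1$, and put $V=\max_jE_{\bar\Omega_2}[|Z_j|^2\mid R]$. Strong log-concavity, through the transport and log-Sobolev inequalities, gives the Wasserstein bound

$$W_2^2(P_\Omega^R,P_{\bar\Omega_2}^R)\le CE_\Omega\big[\|Z(\bar\Omega_2-\Omega)\|_F^2\mid R\big].$$

The right side has mean at most $Cn$. Also $E\max_j|Z_j|^2\le C(n+\log d)$. Hence $EV\le Cn$.

The entries of $g^*$ lie in $[1/3,3]$. Apply (S.2) with $t_j=\log(g_j/g_j^*)$. Given $R$, $\Omega_1$, $Z^{(2)}$ and $Z^{(3)}$, the cost of using $G$ is at most $C|g-g^*|\sqrt{n+V}$. This bound is trivially valid if $|g-g^*|>1/6$. By Cauchy–Schwarz, its mean is at most $C\sqrt{p/m}$. ∎

### S5. Reduction to ranks

Ramsey's theorem has been used to reduce algorithms to comparisons by Moran et al. (1985) and, in distribution testing, by Diakonikolas et al. (2015). We need the following exact version.

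**Lemma S4.** *The value of $\delta_n$ is unchanged if $K$ is required to depend only on $R$.*

*Proof.* Fix $K$ and an integer $h$. Given a set $F$ of $md$ positive integers and a rank pattern $R$, form a matrix $x(F,R)$ as follows. Cut $F$ into consecutive runs, one of length $m_r$ for each pair $(r,j)$, and arrange each run according to $R$. Let $K_F(R)$ be the law of $K(x(F,R)+V')$, where $V'$ has independent uniform entries on $(0,1)$.

The output space is compact and there are finitely many patterns. So the kernels $K_F$ lie in a compact space under the bounded-Lipschitz metric. By Ramsey's theorem, there is an infinite $H\subset\mathbb N$ such that all $K_F$ with $F\subset H$ lie within $1/h$ of a single rank kernel $K^h$.

Assign consecutive runs of $h$ elements of $H$ to the pairs $(r,j)$. With $\Phi$ the normal distribution function, write $h\Phi(z)=c(z)-1+V(z)$, where $c(z)\in\{1,\dots,h\}$ and $V(z)\in(0,1]$. Define $f_{r,j}^{-1}(z)$ to be $V(z)$ plus the $c(z)$th element of the assigned run. This map is strictly increasing. A change on a set of Gaussian measure below $1/h$ makes it an increasing bijection.

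Fix $\Sigma$ and let $h\to\infty$. The entries of $c(Z)$ are distinct with probability tending to one. Also $\mathrm{TV}\{(c(Z),V(Z)),(c(Z),V')\}\to0$, because cell averages of the copula density converge in $L^1$. Thus the law of $K(X)$ is within $o(1)$ of that of $K^h(R)$ in the bounded-Lipschitz metric.

Take a subsequence along which $K^h\to K^\infty$; it does not depend on $\Sigma$. Total variation is lower semicontinuous under weak convergence. Hence the error of $K^\infty$ at every $\Sigma$ is at most the worst-case error of $K$. ∎

### S6. Proof of Theorem 2

We use the following form of Rudelson's inequality (Vershynin, 2012, Theorem 5.48). If $y_1,\dots,y_M$ are independent vectors in a Euclidean space with common second-moment matrix $A$, then

$$E\Big\|\frac1M\sum_jy_jy_j^\top-A\Big\|\le C\big(\|A\|^{1/2}\sigma+\sigma^2\big),\qquad\sigma^2=\frac{\log M}{M}E\max_j|y_j|^2.\tag{S.5}$$

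**Step 1: a prior.** Choose a fixed integer $q$ with $6/q+1/(1+\gamma)<1$. Set

$$k=\lfloor s/4\rfloor,\quad M=\Big\lfloor\frac d{2k}\Big\rfloor,\quad\rho=\frac1q\sqrt{\frac{\log d}m},\quad H=d^{6/q},\quad\eta=\sqrt{\frac{H\log d}M}.$$

The assumptions give $\rho\to0$ and $\eta\sqrt{ms}\log d\to0$. Choose $\eta'$ with $\eta\log d\ll\eta'\ll(ms)^{-1/2}$.

Take disjoint sets $A_t,B_t$ of $M$ variables each, for $t=1,\dots,k$. Independently for each $t$, choose $(j_t,l_t)$ uniformly from $A_t\times B_t$ and give this pair correlation $\rho$. All other correlations are zero. For large $m$, these matrices belong to $\Theta$.

Let $E_0$ denote expectation under $\Sigma=I$. Let $\Lambda(R_j,R_l)$ be the likelihood ratio of the rank vectors of one correlated pair against independence. Jensen's inequality and a Gaussian integral give

$$E_0\Lambda^q\le\big[(1-\rho^2)^{q-1}\{1-(q-1)^2\rho^2\}\big]^{-m/2}\le d.$$

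Hence the $M\times M$ matrix $K_t=(\Lambda(R_j,R_l)-1)_{j\in A_t,\,l\in B_t}$ satisfies

$$E_0\|K_t\|_\infty^2\le(2d^3)^{2/q}\le CH.\tag{S.6}$$

Put $W_t=M^{-2}\sum_{j,l}\Lambda(R_j,R_l)$. The entries of $K_t$ are centered and uncorrelated, so $E_0(W_t-1)^2\le CH/M^2$. The prior mixture of the laws of $R$ therefore has $\chi^2$ divergence at most $(1+CH/M^2)^k-1=o(1)$ from the null law. The same calculation applies to a Gaussian sample of size $n\le m$. Thus an event concerning $R$ alone, or $U_n$ alone, has mixture probability tending to one whenever it does under the null.

Given $R$, the pairs $(j_t,l_t)$ are independent, with probabilities $\Lambda(R_j,R_l)/(M^2W_t)$.

**Step 2: ranks attenuate correlation.** This is a maximal-correlation bound in the manner of Witsenhausen (1975). Let $\mathcal K$ be the operator with kernel $\Lambda-1$ on $L^2$ of the law of one rank vector. With $a$ as in (a), fact (d) gives

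$$0\le\langle h,\mathcal Kh\rangle=\sum_{i\ge1}\rho^i\|h_i\|_2^2\le\rho^2\|h\|_2^2+(\rho-\rho^2)\,|E[ha]|^2.$$

The matrix $Eaa^\top$ is block diagonal by source. In a source of size $b$, the entries of $a$ are exchangeable, sum to zero, and have squared norm $b-v(b)$. That block therefore has eigenvalue $0$ once and eigenvalue

$$1-\frac{v(b)-1}{b-1}$$

with multiplicity $b-1$.

The sample mean contributes exactly $1$ to $v(b)$, so $v(b)>1$ for $b\ge2$. With (a), this gives $v(b)-1\ge c\,\ell(b)$. The decreasing eigenvalues of $\mathcal K$ thus satisfy

$$\lambda_i(\mathcal K)\le\bar\lambda_i:=\rho(1-c_0\pi_i),\qquad i\le m.$$

We choose the constant $c_0>0$ small enough that $\bar\lambda_i\ge\rho/2$.

**Step 3: transfer to the observed matrix.** Apply (S.5) to the functions $\Lambda(\cdot,R_l)-1$, $l\in B_t$. Their second-moment operator is $\mathcal K^2$. By (S.6) and $\eta\le\rho$, their empirical second-moment operator differs from it by at most $C\rho\eta$ in expected norm.

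Now condition on these ranks and apply (S.5) to the independent rows of $K_t/\sqrt M$. Their second-moment matrix has the same nonzero eigenvalues as the preceding empirical operator. After averaging by Cauchy–Schwarz, the expected deviation is again at most $C\rho\eta$.

By Weyl's inequality and $\bar\lambda_i\ge\rho/2$, the singular values satisfy

$$\sigma_i(K_t/M)\le\bar\lambda_i+\zeta_t\quad(i\le m),\qquad\zeta_t\ge0,\quad E_0\zeta_t\le C\eta.\tag{S.7}$$

By Markov's inequality, the event

$$\mathcal R_0=\Big\{\sum_t(\zeta_t+|W_t-1|)\le k\eta'\Big\}$$

has probability tending to one.

**Step 4: every plausible output is attenuated.** Let an output have unit columns $u_1,\dots,u_d\in\mathbb R^n$. For a set $A$ of $M$ columns, write $u_A$ for the submatrix and $\bar u_A$ for the average column. Put $\omega_A=\|(n/M)u_Au_A^\top-I\|$. Let $\mathcal U_0$ be the set of outputs with

$$\max_{j\ne l}|\langle u_j,u_l\rangle|\le3\sqrt{\frac{\log d}n},\qquad\sum_t\big\{|\bar u_{A_t}||\bar u_{B_t}|+\rho(\omega_{A_t}+\omega_{B_t})\big\}\le k\eta'.$$

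Under the null, the columns of $U_n$ are independent and uniform on the sphere. Then $E_0|\bar u_A|^2=1/M$, and (S.5) gives $\rho E_0\omega_A\le C\eta\log d$. A union bound and Markov's inequality show that $U_n\in\mathcal U_0$ with probability tending to one. By Step 1, this also holds under the mixture.

By Lemma S4, it suffices to consider an output $u$ generated from $R$. Put $\chi_t=\langle u_{j_t},u_{l_t}\rangle$. Conditioning on $u$ does not change the posterior in Step 1. Since $|\chi_t|\le1$,

$$E[\chi_t\mid R,u]\le|W_t-1|+|\bar u_{A_t}||\bar u_{B_t}|+\Big\langle\frac{K_t}M,\frac{u_{A_t}^\top u_{B_t}}M\Big\rangle.$$

The last matrix has rank at most $n$, nuclear norm at most $1$, and operator norm at most $(1+\omega_{A_t}+\omega_{B_t})/n$. By von Neumann's trace inequality and (S.7), the inner product is at most

$$\zeta_t+(1+\omega_{A_t}+\omega_{B_t})\,\rho\,(1-c_0L_n/n).$$

Thus, whenever $R\in\mathcal R_0$ and $u\in\mathcal U_0$,

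$$\frac1k\sum_tE[\chi_t\mid R,u]\le\rho\Big(1-\frac{c_0L_n}n\Big)+2\eta'.\tag{S.8}$$

**Step 5: a separating test.** For the true sample $U_n$, the $\chi_t$ are independent sample correlations with a common mean $\nu$. Apply (d) to $z/|z|$, whose linear component has squared norm $(E|z|)^2/n\ge1-1/n$. This gives

$$\rho(1-1/n)\le\nu\le\rho.$$

Also $\operatorname{Var}\chi_t\le C/n$. Indeed, for the unnormalized columns $z,z'$, we have $|\chi_t-\langle z,z'\rangle/n|\le\big||z||z'|/n-1\big|$.

For a small fixed $\theta>0$, put $\beta=\theta\sqrt{n/k}$ and

$$T=T_1-T_2,\qquad T_1=\beta\sum_t(\chi_t-\nu),\qquad T_2=\beta^2\sum_t(\chi_t-\nu)^2.$$

For the true sample,

$$ET_1=0,\qquad ET_1^2=ET_2\le C\theta^2.\tag{S.9}$$

On $\mathcal U_0$, we have $\beta|\chi_t-\nu|\le C\theta\sqrt{(\log d)/k}\le1/2$, because $s\ge\log d$. For the simulated sample, use the inequality $e^{y-y^2}\le1+y$, valid for $y\ge-1/2$, together with posterior independence and (S.8). On $\mathcal R_0\times\mathcal U_0$, this gives

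$$E[e^T\mid R,u]\le\exp\Big\{-\frac{\beta k\rho}n(c_0L_n-1)+2\beta k\eta'\Big\}\le e^{-c\theta x_n+o(1)}.\tag{S.10}$$

For the last inequality, note that $\beta k\eta'\to0$ and $\beta k\rho/n\asymp\theta\sqrt{p/(nm)}$. The term $-1$ is negligible if $p=o(m)$. It is also negligible if $n=m$, since $L_m\to\infty$.

Consider the test $\phi=\mathbf 1_{\mathcal U_0}\min(e^T,2)/2$, which takes values in $[0,1]$. We have $\min(e^T,2)\ge1+T-T_1^2/4$. By (S.9), the true mean of $\phi$ is at least $(1-C\theta^2)/2-o(1)$. By (S.10), its simulated mean is at most $e^{-c\theta x_n}/2+o(1)$. Both means are averages over the prior, and the error terms do not depend on the procedure. Hence

$$\delta_n\ge\tfrac12\big(1-C\theta^2-e^{-c\theta x_n}\big)-o(1).$$

If $\liminf x_n>0$, a small enough $\theta$ makes this bounded away from zero.

If $x_n\to\infty$, use the event $\mathcal U_0\cap\{T\ge-1\}$ instead. Its true probability is at least $1-C\theta^2-o(1)$ by (S.9). Its simulated probability tends to zero by (S.10). Letting $\theta\downarrow0$ gives $\delta_n\to1$. ∎

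## References

Ascolani, F., H. Lavenant, and G. Zanella (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Axelrod, B., S. Garg, Y. Han, V. Sharan, and G. Valiant (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

Bickel, P. J. and W. R. van Zwet (1978). Asymptotic expansions for the power of distribution-free tests in the two-sample problem. *Annals of Statistics 6*, 937–1004.

Bobkov, S. and M. Ledoux (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS 261*(1259).

Bolstad, B. M., R. A. Irizarry, M. Åstrand, and T. P. Speed (2003). A comparison of normalization methods for high density oligonucleotide array data based on variance and bias. *Bioinformatics 19*, 185–193.

Chen, Y., S. Chewi, A. Salim, and A. Wibisono (2022). Improved analysis for a proximal algorithm for sampling. *Proceedings of COLT*.

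Chen, Y. and R. Eldan (2022). Localization schemes: A framework for proving mixing bounds for Markov chains. *Proceedings of FOCS*.

Diakonikolas, I., D. M. Kane, and V. Nikishkin (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. *Proceedings of FOCS*.

Hoff, P. D. (2007). Extending the rank likelihood for semiparametric copula estimation. *Annals of Applied Statistics 1*, 265–283.

Hoff, P. D., X. Niu, and J. A. Wellner (2014). Information bounds for Gaussian copulas. *Bernoulli 20*, 604–622.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Johnson, W. E., C. Li, and A. Rabinovic (2007). Adjusting batch effects in microarray expression data using empirical Bayes methods. *Biostatistics 8*, 118–127.

Klaassen, C. A. J. and J. A. Wellner (1997). Efficient estimation in the bivariate normal copula model: Normal margins are least favourable. *Bernoulli 3*, 55–77.

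Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Liu, H., F. Han, M. Yuan, J. Lafferty, and L. Wasserman (2012). High-dimensional semiparametric Gaussian copula graphical models. *Annals of Statistics 40*, 2293–2326.

Moran, S., M. Snir, and U. Manber (1985). Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM 32*, 938–949.

Nikahd, M. and S. A. Motahari (2025). Efficient learning of sparse differential networks in multi-source non-paranormal models. *Statistica Sinica*, preprint SS-2025-0275.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics 24*, 2399–2430.

Segers, J., R. van den Akker, and B. J. M. Werker (2014). Semiparametric Gaussian copula models: Geometry and efficient rank-based estimation. *Annals of Statistics 42*, 1911–1940.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 210–268. Cambridge University Press.

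Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics 28*, 100–113.

Xu, P. and Q. Gu (2016). Semiparametric differential graph models. *Advances in Neural Information Processing Systems 29*, 1064–1072.

Xue, L. and H. Zou (2012). Regularized rank-based estimation of high-dimensional nonparanormal graphical models. *Annals of Statistics 40*, 2541–2571.

Yuan, H., R. Xi, C. Chen, and M. Deng (2017). Differential network analysis via lasso penalized D-trace loss. *Biometrika 104*, 755–770.

Zhao, S. D., T. T. Cai, and H. Li (2014). Direct estimation of differential networks. *Biometrika 101*, 253–268.
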